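# Subexponential Off-policy Value Evaluation under Low Rank, and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much structural knowledge alone can reduce the cost of off-policy value evaluation. Let the horizon be $H$, let the per-step importance ratios lie in $[\alpha,\beta]$, bounded away from $0$ and $\infty$, and put $K=H(1-\alpha)(\beta-1)$. In the tree MDPs of Jiang and Li (2016), constant accuracy takes $e^{\Theta(K)}$ trajectories. We show that in problems of rank $d$ it takes $\exp(\Theta(\min\{K,\,dK/\ln K\}))$, for all $d\ge 2\log^*K$. These problems include time-varying MDPs and POMDPs with fewer than $d$ states, and problems whose value functions are linear in unknown features. The upper bound holds for every $d$ and needs no state coverage, observability or mixing. The lower bound holds even when the MDP is known up to one bit.

## 1. Introduction

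Off-policy value evaluation is the task of estimating the expected return of a target policy $\pi_1$ from trajectories logged under a behavior policy $\pi_0$. Jiang and Li (2016) proved that their doubly robust (DR) estimator, given the true Q-function, meets the Cramér-Rao bound in tree MDPs. That bound can be exponential in the horizon. They pointed out that it depends on prior knowledge, such as a Markov state or a parametric value function. We determine how much such knowledge saves in the worst case.

Existing answers fall into two groups. Polynomial upper bounds add a condition such as coverage of the target's state distribution. Exponential lower bounds use very small MDPs, but the standard example has a deterministic target. Neither settles the case of a *soft* target, such as the mixtures $(1-\alpha)\pi_{\rm train}+\alpha\pi_0$ that Jiang and Li use for safe policy improvement. When $\pi_0$ is uniform on $A$ actions, such a mixture has $K=H(1-\alpha)^2(A-1)$.

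We make three contributions.

1. We give an estimator that needs $\exp(O(dK/\ln K))$ trajectories in any problem of rank $d$. It reads only the importance ratios and the returns. In particular, POMDPs of constant size with soft memoryless policies are never exponentially hard.
2. The analysis rests on a new change-of-measure inequality for low-rank functions of independent variables.
3. We prove a matching lower bound, so low rank divides the exponent by at most a factor of order $\ln K$ when $d\ge2\log^*K$. Unbiased estimators, including DR, have worst-case variance $e^{\Omega(K)}/n$ already at rank $3$.

## 2. Related Work

Li et al. (2015) showed that exponential dependence on $H$ is unavoidable in general finite MDPs. With observed states and bounded occupancy ratios, polynomial rates are possible, and the DAG bound of Jiang and Li is attained asymptotically (Xie et al., 2019; Yin and Wang, 2020; Kallus and Uehara, 2020).

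With hidden states, positive results use conditions such as mixing (Hu and Wager, 2023) or belief and outcome coverage (Zhang and Jiang, 2024). Jajoo (2026) and Luo et al. (2026) give exponential lower bounds for small POMDPs under history-dependent logging. Theorem 1 implies that no example with constantly many states and constant policy memory remains exponentially hard for soft policies. We know of no earlier subexponential guarantee for time-varying POMDPs that assumes only bounds on the ratios.

Technically, the closest work concerns testing with finite memory (Cover, 1969; Tay et al., 2008) and the coin problem (Brody and Verbin, 2010; Braverman et al., 2021). Tay et al. prove that the Bayesian error of a tandem network decays subexponentially. Such analyses work with probabilities of memory states, typically sorted by likelihood ratio. We must control the *difference* of two models, a signed low-rank function that has no states to sort.

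Several ingredients are borrowed. The reduction to coins is the binary domination used in differential privacy (Kairouz et al., 2015). Our lower bound combines AND/OR amplification (Moore and Shannon, 1956; Valiant, 1984) with the idea of detecting a small bias by a rotation (Aaronson and Drucker, 2011). Our rank is a tensor-train rank (Oseledets, 2011), in the spirit of predictive state representations (Singh et al., 2004).

## 3. Background

### 3.1 Tree MDPs and Soft Policies

A tree MDP has finite observation and action sets. Its state is the history $h_t=o_1a_1\cdots o_t$, and the next observation may depend arbitrarily on $(h_t,a_t)$. The return $R\in[0,1]$ is an observed function of $h_{H+1}$, for example a normalized sum of rewards.

Both policies are known and may depend on the history. We assume
$$\alpha\pi_0\le\pi_1\le\beta\pi_0,\qquad 1/B\le\alpha<1<\beta\le B,$$
and write
$$\rho_t=\frac{\pi_1(a_t|h_t)}{\pi_0(a_t|h_t)},\qquad \chi=(1-\alpha)(\beta-1),\qquad K=H\chi .$$

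**Notation.** The positive constants $c,C,K_0$ depend only on $B$ and may change between occurrences. The $j$-fold logarithm is $\ln^{(j)}$, and $\log^*K$ is the least $j$ with $\ln^{(j)}K\le1$.

### 3.2 Switching Rank

A function $f(z_1,\dots,z_T)$ has *rank at most $r$* if, for every $1\le t<T$, the matrix $[f(z_{\le t},z_{>t})]_{z_{\le t},\,z_{>t}}$ has rank at most $r$. For $0\le t\le T$, let $\mathcal V_t(f)$ be the span of the constant function and all restrictions $z_{\le t}\mapsto f(z_{\le t},z_{>t})$.

**Definition 1.** For $\sigma\in\{0,1\}^H$, let $v(\sigma)$ be the value of the policy that follows $\pi_{\sigma_t}$ at step $t$. The *switching rank* of the problem is the rank of $v$.

Suppose the return is a sum of rewards, and for each $t$ the expected reward after step $t$ has the form $\langle x(\sigma_{\le t}),w(\sigma_{>t})\rangle$ with vectors in $\mathbb R^k$. The reward up to step $t$ depends only on $\sigma_{\le t}$, so the switching rank is at most $k+1$. This covers:

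- DAG MDPs with $k$ states per layer and Markov policies, where $x$ is the state distribution;
- POMDPs with $k$ hidden states and memoryless policies (finite policy memory can be added to the state);
- problems in which the value functions of these switching policies are linear in $k$ features, known or not, where $x$ is the mean feature vector.

### 3.3 Sample Complexity

Fix $H,\alpha,\beta$. Let $N(d,\varepsilon)$ be the least number $n$ of i.i.d. trajectories with which some estimator of $v^{\pi_1}$ has mean squared error at most $\varepsilon^2$ on every problem of switching rank at most $d$.

Given $h_t$, the ratio $\rho_t$ has mean $1$ and satisfies $(\rho_t-\alpha)(\beta-\rho_t)\ge0$. Its conditional second moment is therefore at most $1+\chi$, and importance sampling gives
$$N(d,\varepsilon)\le\lceil e^K/\varepsilon^2\rceil. \tag{1}$$

## 4. A Regression Estimator for the Low-rank Setting

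### 4.1 The Estimator

We first turn the problem into regression on independent coins. Define
$$q=\frac{1-\alpha}{\beta-\alpha},\qquad p=\beta q,\qquad \pi^+=\frac{\pi_1-\alpha\pi_0}{1-\alpha},\qquad \pi^-=\frac{\beta\pi_0-\pi_1}{\beta-1}.$$
Then $\pi^\pm$ are policies, $1-p=\alpha(1-q)$, $\chi=(p-q)^2/(q(1-q))$, and
$$\pi_0=q\pi^++(1-q)\pi^-,\qquad \pi_1=p\pi^++(1-p)\pi^-. \tag{2}$$
Let $P_0$ and $P_1$ be the laws of independent coins with biases $q$ and $p$, with expectations $\mathbb E_0$ and $\mathbb E_1$. For $\omega\in\{0,1\}^H$, let $F(\omega)$ be the value of following $\pi^+$ when $\omega_t=1$ and $\pi^-$ otherwise.

**Lemma 1.** Given a logged trajectory, draw independent coins $\omega_t$ with biases $(\rho_t-\alpha)/(\beta-\alpha)$. Then $\omega\sim P_0$, $\mathbb E[R\mid\omega]=F(\omega)$, and $v^{\pi_1}=\mathbb E_1F$. The rank of $F$ is at most the switching rank.

*Proof.* Given the past, the pair $(a_t,\omega_t)$ equals $(a,1)$ with probability $q\pi^+(a|h_t)$, and $(a,0)$ with probability $(1-q)\pi^-(a|h_t)$. The joint law is thus that of drawing $\omega\sim P_0$ first and then acting according to $\omega$. Eqn. (2) gives $v^{\pi_1}=\mathbb E_1F$.

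The value is multilinear in the $H$ per-step policies, and $\pi^\pm$ are fixed linear combinations of $\pi_0,\pi_1$. So each matrix of $F$ is obtained from the corresponding matrix of $v$ by left and right multiplication. ∎

The estimator has two precision parameters $\xi,\tau$, which are set in Appendix B.

1. Draw the coins of Lemma 1 for each trajectory.
2. Split the coins into $J$ consecutive blocks of length $\lceil1/\chi\rceil$, the last possibly shorter. Let $W_j$ be the likelihood ratio of block $j$ under $P_1$ against $P_0$. Keep only $Z_j=\lfloor\min(W_j,1/\xi)/\xi\rfloor$.
3. Fit $\widehat g$ to the pairs $(Z,R)$ by least squares over $\mathcal G$. Here $\mathcal G$ is a finite set of $[0,1]$-valued functions of $Z$ of rank at most $d$ that approximates every such function uniformly within $\tau$.
4. Output $\widehat v=\mathbb E_1\widehat g(Z)$.

Step 2 serves only to make the guarantee depend on $K$ rather than on $H$.

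### 4.2 Error Analysis

**Theorem 1.** If $K\ge K_0$ and $e^{-\sqrt K}\le\varepsilon\le1/4$, then for every $d\ge1$,
$$\ln N(d,\varepsilon)\le C\min\Big\{K,\ \frac{dK}{\ln K}\Big\}.$$

Least squares controls the regression error under $P_0$, whereas we need its mean under $P_1$. For an arbitrary function, this change of measure costs $e^{\Theta(K)}$. The regression error has rank at most $2d$, and the next result shows that this lowers the cost.

**Theorem 2.** Let $P_0,P_1$ be any product distributions with full support on a product of $T$ finite sets. Let $w_t$ be the likelihood ratio of $P_1$ against $P_0$ in coordinate $t$. Suppose that, for some $\kappa>0$,
$$\mathbb E_0w_t^2\le1+k_t,\qquad \mathbb E_0w_t^{-1}\le1+k_t,\qquad \sum_tk_t\le\kappa .$$
Let $D=\ln(1+2\kappa)$ and $0<\eta<1$, and let $u>0$ satisfy
$$u\ln\frac{u}{4eD\ln(1/\eta)}>2(r+1)\kappa. \tag{3}$$
Then every real function $f$ of rank at most $r$ satisfies
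$$(\mathbb E_1f)^2\le\eta^2\,\mathbb E_1f^2+2e^u\,\mathbb E_0f^2. \tag{4}$$

For fixed $\eta$ and $\kappa\to\infty$, one may take $u=(2+o(1))(r+1)\kappa/\ln\kappa$.

The proofs are in Appendices A and B. On $\mathcal V_t(f)$, the two $L^2$ norms have at most $r+1$ generalized eigenvalues. These play the role of the occupancy ratios of $r+1$ states. A new coordinate helps to separate $P_1$ from $P_0$ essentially only at log-likelihood thresholds near one of these eigenvalues. A violation of (4) requires about $\ln u$ units of progress on average over an interval of thresholds of length $u$. Hence $u\ln u\lesssim r\kappa$.

## 5. Hardness of Evaluation under Low Rank

We now show that Theorem 1 is tight, even when almost everything about the MDP is known.

**Definition 2.** For $f:\{0,1\}^H\to[0,1]$ and $\theta\in[0,1]$, the problem $M(f,\theta)$ has actions $\{0,1\}$ and constant observations until the end. Its return is Bernoulli with mean $\theta f(a_1,\dots,a_H)$. The policies $\pi_0$ and $\pi_1$ play action $1$ with probabilities $q$ and $p$ at every step.

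The ratios of this problem are $\alpha$ and $\beta$. Its switching rank is at most the rank of $f$, because $v(\sigma)$ is obtained by averaging $\theta f$ in each coordinate separately.

**Theorem 3.** Let $K\ge K_0$ and $\varepsilon\le1/4$.

(a) If $d\ge2\log^*K$, then $\ln N(d,\varepsilon)\ge c\min\{K,\ dK/\ln K\}$.

(b) If $d\ge6$ is fixed and $K$ is large enough in terms of $B$ and $d$, then
$$\ln N(d,\varepsilon)\ge \frac{cK}{\ln K\cdot\ln^{(d-5)}K}.$$

Both bounds hold for a known pair of problems $M(f,0),M(f,1)$.

**Observation 1.** For $K\ge K_0$, there is an $f$ of rank at most $3$ such that every estimator that is unbiased on all $M(f,\theta)$ has variance at least $e^{cK}/n$ at $\theta=1/2$.

**Implication.** Theorems 1 and 3(a) determine $\ln N$ up to a factor depending only on $B$, however close the two policies are. Rank of order $\ln K$ already has the exponent of an unrestricted tree, up to a constant factor. Below that rank there is a saving, and Observation 1 shows that it requires bias.

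The condition $\alpha>0$ cannot be dropped. With $p=1$, $q=1/2$ and the rank-one function $f=\prod_ta_t$, Step 1 below gives $n\ge2^{H-1}$.

**Finite-state Case.** For a fixed pair $\alpha,\beta$, the hard problems can be built from ordinary states. Observing the state then improves the worst-case exponent by at most a constant factor. Appendix C proves this and Observation 1.

**Corollary 1.** Fix $\alpha,\beta$ and $\varepsilon\le1/4$. Let $H$ be large and $S\ge2\log^*H+C'$, where $C'$ depends on $\alpha,\beta$. The sample complexity is $\exp(\Theta(\min\{H,\,SH/\ln H\}))$ both for DAG MDPs with $S$ states per layer and Markov policies, and for POMDPs with $S$ hidden states per layer and memoryless policies.

***Proof of Theorem 3.*** Call $f:\{0,1\}^m\to[0,1]$ a *$(u,v)$-test* if
$$\mathbb E_1(1-f)\le e^{-u}\quad\text{and}\quad \mathbb E_0f\le e^{-v}.$$
Its *cost* is $m\chi$. Its *dimension* is $\max_t\dim\mathcal V_t(f)$, which bounds its rank. A test of cost at most $K$ fits into $H$ steps, with unused coins ignored. The proof has four steps.

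**1) From tests to sample complexity.** Suppose $\mathbb E_1f\ge3/4$. The values of $M(f,0)$ and $M(f,1)$ then differ by at least $3/4$. Their datasets can be coupled to agree unless some return equals $1$, so their total variation distance is at most $n\mathbb E_0f$.

At any estimate, the two squared errors sum to at least $(3/4)^2/2$. So one of the two risks is at least $\frac9{64}(1-n\mathbb E_0f)$. Risk at most $1/16$ therefore requires
$$n\ge 1/(2\,\mathbb E_0f). \tag{5}$$

**2) Basic tests.** Let $X$ be the number of ones among $m$ coins, and put
$$f=\sin^2\big(\phi(X-mq)\big),\qquad \phi=\frac{\pi}{2m(p-q)}.$$
Every restriction of $f$ lies in the span of $1$ and the cosine and sine of $2\phi$ times the partial count. So the dimension is at most $3$.

Also $1-f=\sin^2(\phi(X-mp))$. Since $\sin^2y\le y^2$,
$$\mathbb E_0f\le\frac{\pi^2}{4m\chi},\qquad \mathbb E_1(1-f)\le\frac{\pi^2\alpha\beta}{4m\chi}.$$
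For $x\ge1$, the choice $m=\lceil3Be^x/\chi\rceil$ gives an $(x,x)$-test with cost between $1$ and $4Be^x$. Call it a *rotation test*.

Next take $b$ rotation tests $f_1,\dots,f_b$ with $x=202$ on consecutive blocks. Let $f$ be the probability that more than half of $b$ independent bits with means $f_1,\dots,f_b$ equal $1$. Each error probability is at most $2^be^{-101b}$, so $f$ is a $(100b,100b)$-test of cost at most $Cb$.

At a cut in block $i$, the constant and every restriction of $f$ are linear combinations of products of two factors. One factor is the probability of a given tally among the first $i-1$ bits. The other is one of the three functions above. So this *majority test* has dimension at most $3b$.

**3) Amplification.** Place $k$ copies of a $(u,v)$-test on consecutive blocks. By independence and a union bound:

- their AND, $\prod_if_i$, is a $(u-\ln k,\ kv)$-test;
- their OR, $1-\prod_i(1-f_i)$, is a $(ku,\ v-\ln k)$-test.

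Both operations multiply the cost by $k$. Both add at most $1$ to the dimension, since the completed blocks contribute one common factor and only the constant function must be added.

Set $\ell_1=\lceil\ln4K\rceil$ and $\ell_{i+1}=\lceil\ln^2\ell_i\rceil$. Let $j$ be such that $\ell_1,\dots,\ell_{j-1}\ge100$, so that $\ell_1>\dots>\ell_j$.

*Claim.* Suppose there is an $(x,x)$-test of dimension $w$ and cost $\gamma\ge1$, with $\ell_j\le x\le\ell_1$ and $8\gamma\ell_1^2\le K$. Then there is a test of dimension at most $w+j$ and cost at most $K$ with
$$\mathbb E_1f\ge\frac34,\qquad -\ln\mathbb E_0f\ge\frac{x^2K}{8\gamma\ell_1}. \tag{6}$$

To prove this, go through $i=j-1,\dots,1$, applying OR for odd $i$ and AND for even $i$. Each time, use the fewest copies that bring the multiplied exponent to at least $\ell_i$.

By induction, both exponents lie in $[1,2\ell_1]$ before operation $i$, and the one about to be reduced is at least $\ell_{i+1}$. At most $\ell_i$ copies are needed, and the multiplied exponent stays at most $2\ell_1$. The reduced exponent keeps a fraction at least
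$$1-\frac{\ln\ell_i}{\ell_{i+1}}\ge1-\frac1{\ln\ell_i}$$
of its value and stays above $1$. The ratio $uv/\text{cost}$ keeps the same fraction.

For $i\le j-2$ we have $\ln\ell_i\ge\sqrt{\ell_{i+1}-1}\ge2\ln\ell_{i+1}$. Hence $\sum_{i<j}1/\ln\ell_i\le2/\ln100<1/2$. We arrive at a $(u,v)$-test of some cost $\gamma'\ge1$ with
$$\ell_1\le u\le2\ell_1,\qquad v\le2\ell_1,\qquad \frac{uv}{\gamma'}\ge \frac{x^2}{2\gamma}.$$
In particular, $\gamma'\le8\gamma\ell_1^2\le K$.

Finally take the AND of $\lfloor K/\gamma'\rfloor$ copies. Its error under $P_1$ is at most $Ke^{-\ell_1}\le1/4$. Its exponent under $P_0$ is at least $Kv/(2\gamma')\ge x^2K/(8\gamma\ell_1)$. This proves the claim.

**4) Choice of parameters.** As long as $\ln^{(i)}K\ge3$, we have $\ell_i\le9(\ln^{(i)}K)^2$. This follows by induction, because $(\ln9+2z)^2+1\le9z^2$ for $z\ge3$. At the last such $i$, we get $\ell_i\le9e^6$ and $\ell_{i+1}\le68$. So the first index $j$ with $\ell_j<100$ is at most $\log^*K$.

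For (a), use this $j$ and the majority test with $b=\min\{\lfloor d/6\rfloor,\ell_1\}\ge1$. Regard it as an $(x,x)$-test with $x=\min\{100b,\ell_1\}\ge b$. The claim applies for $K\ge K_0$. It gives dimension at most $3b+j\le d$ and exponent at least $cbK/\ell_1$. Now apply (5).

For (b), take $j=d-3\ge3$ and the rotation test with $x=\ell_j$. For large $K$, its cost is at most
$$4B\exp\big(9(\ln^{(j)}K)^2\big)\le4B\ln^{(j-2)}K,$$
and the hypotheses of the claim hold. The dimension is at most $3+j=d$. Apply (6) and (5). ∎

## 6. Conclusions

For soft policies, rank $d$ changes the exponent of off-policy value evaluation from $K$ to $\min\{K,dK/\ln K\}$. Regression on the importance ratios attains this exponent, and knowing the model up to one bit does not improve it in the worst case.

For $d<2\log^*K$ our bounds do not match, and for fixed $d\ge6$ the gap is an iterated logarithm. We have not optimized the constants. The estimator assumes exact low rank, and we make no claim that it is computationally efficient.

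## A. Proof of Theorem 2

Write $\mathcal V_t=\mathcal V_t(f)$. For $t<T$, its dimension is at most $r+1$. Fixing the last coordinate of a function in $\mathcal V_t$ gives a function in $\mathcal V_{t-1}$.

**1) A spectral formula.** For real $x$, define
$$M_t(x)=\min_{g\in\mathcal V_t}\ \big\{\mathbb E_1(1-g)^2+e^x\,\mathbb E_0g^2\big\}.$$
This is a parallel sum of two quadratic forms (Anderson and Duffin, 1969), evaluated at the constant function.

Choose a basis $(e_i)$ of $\mathcal V_t$ that is orthonormal under $P_1$ and orthogonal under $P_0$. Write $\mathbb E_0e_i^2=e^{-s_{t,i}}$, and let $\mu_{t,i}$ be the squared coefficient of $e_i$ in the constant function $1$. Minimizing over each coefficient of $g$ separately gives
$$M_t(x)=\sum_i\frac{\mu_{t,i}}{1+e^{s_{t,i}-x}},\qquad\sum_i\mu_{t,i}=1. \tag{7}$$
Thus $M_t$ is continuous and increasing, with values in $(0,1)$. Also $M_0(x)=1/(1+e^{-x})$.

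**2) Adding a coordinate.** Fix $t\ge1$ and $x$. Abbreviate $w=w_t$, $k=k_t$, $\mu_i=\mu_{t-1,i}$ and $y_i=e^{s_{t-1,i}-x}$.

For $g\in\mathcal V_t$, the objective defining $M_t(x)$ equals
$$\sum_zP_1(z_t=z)\Big[\mathbb E_1\big(1-g(\cdot,z)\big)^2+\frac{e^x}{w(z)}\,\mathbb E_0\,g(\cdot,z)^2\Big].$$
Each bracket is at least $M_{t-1}(x-\ln w(z))$. By (7),
$$M_t(x)\ge\sum_i\mu_i\,\mathbb E_1\frac1{1+y_iw}.$$

Jensen's inequality applies in two ways. First, $\mathbb E_1w=\mathbb E_0w^2\le1+k$ gives
$$\mathbb E_1\frac1{1+yw}\ge\frac1{1+y+ky}.$$
Second, $\mathbb E_0w^{-1}\le1+k$ gives
$$\mathbb E_1\frac1{1+yw}=\mathbb E_0\frac1{w^{-1}+y}\ge\frac1{1+y+k}.$$
Writing $\bar y=\min(1,y)$, we obtain
$$M_t(x)\ge\sum_i\frac{\mu_i}{1+y_i+k\bar y_i}. \tag{8}$$

**3) Progress is local.** Since $e^D=1+2\kappa$, for every $y>0$,
$$\frac{\dfrac1{1+y+k\bar y}-\dfrac1{1+e^Dy}}{\dfrac1{1+y}-\dfrac1{1+e^Dy}}
=\frac{1-\dfrac{k\bar y}{2\kappa y}}{1+\dfrac{k\bar y}{1+y}}
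\ \ge\ \exp\Big(-\frac k\kappa-k\min(y,1/y)\Big). \tag{9}$$
The inequality uses $k\le\kappa$, the bound $1-z\ge e^{-2z}$ on $[0,1/2]$, and $\bar y/(1+y)\le\min(y,1/y)$.

Define
$$L_t(x)=\frac{k_t}\kappa+k_t\sum_ie^{-|x-s_{t-1,i}|}.$$
Eqns. (7)–(9) give
$$M_t(x)-M_{t-1}(x-D)\ge e^{-L_t(x)}\big(M_{t-1}(x)-M_{t-1}(x-D)\big).$$

Now set
$$M_*(x)=\min_{0\le t\le T}M_t(x),\qquad G_t(x)=M_t(x)-M_*(x-D)\ge0.$$
Since $M_{t-1}(x-D)-M_*(x-D)\ge0$ and $e^{-L_t(x)}\le1$, the last inequality implies $G_t(x)\ge e^{-L_t(x)}G_{t-1}(x)$. With $L=\sum_{t=1}^TL_t$, we conclude that
$$\min_tG_t(x)\ge e^{-L(x)}G_0(x). \tag{10}$$

The sum in each $L_t$ has at most $r+1$ terms, and each integrates to $2$ over the real line. So for any interval $I$ of length $u$,
$$\int_IL(x)\,dx\le u+2(r+1)\kappa. \tag{11}$$

**4) Conclusion.** Suppose (4) fails. Put $x_0=\ln(2/\eta^2)$, $x_1=x_0+u$ and $I=[x_0,x_1]$. Taking $g$ to be the best scalar multiple of $f$ gives
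$$1-M_T(x_1)\ge\frac{(\mathbb E_1f)^2}{\mathbb E_1f^2+e^{x_1}\mathbb E_0f^2}>\eta^2.$$
Hence the decreasing function $\Phi=1-M_*$ takes values in $[\eta^2,1]$ on $(-\infty,x_1]$.

For $x\in I$ we have $1/(1+e^x)\le\eta^2/2$, so
$$G_0(x)=\Phi(x-D)-\frac1{1+e^x}\ge\frac{\Phi(x-D)}2.$$
Also $\min_tG_t(x)=\Phi(x-D)-\Phi(x)$. Eqn. (10) therefore yields
$$\frac12e^{-L(x)}\le1-\frac{\Phi(x)}{\Phi(x-D)}\le\ln\Phi(x-D)-\ln\Phi(x).$$

Integrate over $I$. The right side gives
$$\int_{x_0-D}^{x_0}\ln\Phi-\int_{x_1-D}^{x_1}\ln\Phi\ \le\ 2D\ln(1/\eta).$$
By Jensen's inequality and (11), the left side gives at least
$$\frac u2\exp\Big(-1-\frac{2(r+1)\kappa}u\Big).$$
Rearranging, $u\ln\frac{u}{4eD\ln(1/\eta)}\le2(r+1)\kappa$, which contradicts (3). ∎

## B. Proof of Theorem 1

Eqn. (1) gives $\ln N\le CK$. It remains to prove $\ln N\le CdK/\ln K$ using the estimator of Section 4.1.

**1) Compression.** The likelihood ratio $w$ of one coin satisfies $\mathbb E_0w^2=1+\chi$ and $\mathbb E_0w^{-1}=1+\chi/(\alpha\beta)\le1+B\chi$. Also $\lceil1/\chi\rceil\chi\le1+\chi\le B$ and $J\le K+1$. With $\Lambda=e^{B^2}$, it follows that
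$$\mathbb E_0W_j^2\le\Lambda,\qquad\mathbb E_0W_j^{-1}\le\Lambda.$$
The likelihood ratio of $Z_j$ is $\overline W_j=\mathbb E_0[W_j\mid Z_j]$. It satisfies the same bounds by Jensen's inequality.

We have $\mathbb E_0|W_j-\xi Z_j|\le\xi+\xi\,\mathbb E_0W_j^2\le2\Lambda\xi$, and hence $\mathbb E_0|W_j-\overline W_j|\le4\Lambda\xi$. Set $\xi=\varepsilon/(8\Lambda J)$.

Let $g(z)=\mathbb E[R\mid Z=z]=\mathbb E_0[F\mid Z=z]$. The blocks are independent given $Z$, so $g$ is obtained by averaging $F$ over each block separately. It therefore has rank at most $d$.

The ratios of different blocks are independent, nonnegative and have mean one. Telescoping the product gives
$$|v^{\pi_1}-\mathbb E_1g|=\Big|\mathbb E_0\Big[F\Big(\prod_jW_j-\prod_j\overline W_j\Big)\Big]\Big|\le4\Lambda\xi J=\frac\varepsilon2. \tag{12}$$

**2) The size of $\mathcal G$.** Let $h$ be a $[0,1]$-valued function of $Z$ of rank at most $d$. At each cut, choose a basis of maximal volume among the rows of its matrix. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. This is the barycentric spanner of Awerbuch and Kleinberg (2008).

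Fixing the next coordinate in a basis row gives a row at the next cut. Expanding repeatedly,
$$h(z)=A_1(z_1)\cdots A_J(z_J),$$
where the matrices have size at most $d\times d$ and entries in $[-1,1]$.

There are at most $J(\xi^{-2}+1)d^2$ entries in total. Divide their range into cells of side $\tau/(Jd^J)$. Two parameter vectors in the same cell define functions that are uniformly within $\tau$. Choose one $[0,1]$-valued function from each cell that contains one. This gives
$$\ln|\mathcal G|\le J(\xi^{-2}+1)d^2\ln\lceil2Jd^J/\tau\rceil. \tag{13}$$

**3) Regression.** For $h\in\mathcal G$, the excess loss $(h(Z)-R)^2-(g(Z)-R)^2$ has absolute value at most $1$. Its mean is $\Delta_h=\mathbb E_0(h-g)^2$, and its second moment is at most $4\Delta_h$.

Apply Bernstein's inequality and a union bound. With probability at least $1-\delta$, every empirical excess loss is within $\Delta_h/2+C\ln(2|\mathcal G|/\delta)/n$ of its mean. Some $h\in\mathcal G$ has $\Delta_h\le\tau^2$. Comparing $\widehat g$ with this $h$ and integrating the tail gives
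$$\mathbb E\,\Delta_{\widehat g}\le C\Big(\tau^2+\frac{\ln(2|\mathcal G|)}n\Big). \tag{14}$$

**4) Change of measure.** Apply Theorem 2 to $\widehat g-g$ and the two laws of $Z$, with
$$r=2d,\qquad\kappa=\Lambda(K+1),\qquad\eta=\frac\varepsilon4,\qquad u=\frac{5(2d+1)\kappa}{\ln\kappa}.$$
Since $\ln(1/\eta)\le\sqrt K+\ln4$, the logarithm in (3) exceeds $\frac25\ln\kappa$ for $K\ge K_0$. So (3) holds.

Combining (4), (12) and $|\widehat g-g|\le1$,
$$\mathbb E(\widehat v-v^{\pi_1})^2\le\frac{\varepsilon^2}2+\frac{\varepsilon^2}8+4e^u\,\mathbb E\,\Delta_{\widehat g}.$$
By (14), this is at most $\varepsilon^2$ for $\tau=c\varepsilon e^{-u/2}$ and $n=\lceil Ce^u\varepsilon^{-2}\ln(2|\mathcal G|)\rceil$. By (13), $\ln|\mathcal G|$ is bounded by a polynomial in $K$, $d$ and $1/\varepsilon$. Hence
$$\ln n\le u+C\ln(Kd/\varepsilon)\le CdK/\ln K.\qquad∎$$

## C. Unbiased Estimators and Finite State Spaces

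*Proof of Observation 1.* Let $f$ be the product of $k=\lfloor K/(4Be^2)\rfloor$ rotation tests with $x=2$, on consecutive blocks. At any cut, the other blocks only rescale rows and columns, so $f$ has rank at most $3$. Moreover,
$$\frac{(\mathbb E_1f)^2}{\mathbb E_0f}\ge\big((1-e^{-2})^2e^2\big)^k\ge5^k.$$

The value of $M(f,\theta)$ is $\theta\,\mathbb E_1f$. One trajectory has Fisher information $\mathbb E_0[f/(\theta(1-\theta f))]$, which is at most $4\mathbb E_0f$ at $\theta=1/2$. The Cramér-Rao inequality gives variance at least $5^k/(4n)$. ∎

*Proof of Corollary 1.* Here $K=\Theta(H)$. Both classes have switching rank at most $S+1$, so Theorem 1 gives the upper bound.

For the lower bound, the rotation test with $x=202$ now has a constant length $m$. A DAG MDP can run it by counting the ones among the actions and then drawing a bit with the prescribed mean. The majority test stores this count and the tally of earlier bits, which takes at most $mb$ states per layer. Each AND or OR reuses these states for its successive copies and adds one absorbing state.

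Repeat Step 4(a) of the proof of Theorem 3 with $b=\min\{\lfloor S/(2m)\rfloor,\ell_1\}$. For $C'$ large enough, $b\ge1$ and $mb+j\le S$. The resulting MDP accepts with probability at least $3/4$ under $\pi_1$, and with probability $\exp(-\Omega(\min\{H,SH/\ln H\}))$ under $\pi_0$.

Compare the version that pays $1$ on acceptance with the version that never pays. Even with the states observed, their datasets can be coupled to agree unless some trajectory accepts. So (5) applies. A DAG MDP is a POMDP that reveals its state, and the bound holds for both classes. ∎
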